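# Greedy Policies are Reward Robust up to the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Husain, Ciosek and Tomioka showed that the squared Q-learning loss is dual to a regularized objective whose maximizer is robust to adversarial rewards. That maximizer is randomized in general, whereas Q-learning acts greedily. We determine how much of the robustness a greedy policy can keep. In every finite Markov decision process with $A$ actions and horizon $H=1/(1-\gamma)$, some greedy policy loses at most $AH^2$ times the regularization cost of the optimum, whatever the number of states. In some processes every deterministic policy loses $(1-o(1))(A-1)H^2$ times that cost. A good greedy policy cannot be read off the primal and dual solutions: given both exactly, a rule that makes $m$ simulator calls can still lose a factor of order $(|\mathcal S|/m)^{1-O(1/\log H)}$. The upper bound comes from breaking ties with a random spanning forest. We also prove a Hoeffding inequality for such forests, which extends the guarantee to arbitrary finite sets of adversarial rewards.

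## 1 Introduction

Reinforcement Learning (RL) with a trusted reward needs no randomness. Every finite discounted Markov Decision Process (MDP) has a deterministic optimal policy, and Q-learning obtains one by acting greedily. When the reward is not trusted, randomness becomes a way to hedge. Husain et al. (2021) made this precise by showing that a regularized policy is optimal for a reward chosen by a penalized adversary. They also showed that the mean-squared Q-learning loss is the dual of a 2-Tsallis regularized objective, and so interpreted Q-learning as a robustification.

There is a gap between these two conclusions. The robust policy is randomized, but a Q-learning agent deploys a greedy policy. The minimizer of the loss is tied between all actions that the robust policy uses, and the duality does not say how to break the ties. One would like to strengthen it to say that some greedy policy is robust too. This is not obvious, because a deterministic policy can merge trajectories that the randomized one keeps apart, and can trap them in cycles.

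In this work we find how far that strengthening can go. Our contributions are the following.

1. Matching bounds on the robustness lost by the best greedy policy. They agree up to a factor $(1+o(1))A/(A-1)$ for the squared loss, and extend to Tsallis regularizers of every order $1<q\le2$.
2. A lower bound on tie-breaking. Even with the exact Q-function, adversarial reward and robust policy, a guarantee independent of the number of states needs linearly many simulator calls.
3. A Hoeffding inequality for random spanning forests of arbitrary absorbing Markov chains. It bounds the cost of determinism against any $N$ rewards, and the bound is tight up to a constant.
4. Examples that mark the limits of these guarantees: orders $q>2$, Shannon entropy and non-uniform buffers.

## 2 Preliminaries

**Reinforcement Learning.** An MDP has a finite state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a kernel $P$, an initial law $\mu_0$ and a discount $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. Policies are stationary, and a deterministic policy is a map $\sigma:\mathcal S\to\mathcal A$. We write $P_\pi$ for the state transition matrix of $\pi$.

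The *stopped walk* of $\pi$ starts from $\mu_0$. At a state $s$ it draws $a\sim\pi(\cdot\mid s)$. With probability $1-\gamma$ it is absorbed at the pair $(s,a)$, and otherwise it moves according to $P(\cdot\mid s,a)$. The law of the absorption point is the visitation distribution $\mu_\pi$, with state marginal $d_\pi$. The expected number of visits to $s$ is $Hd_\pi(s)$.

The visitation distributions form the polytope $\mathcal K$ of all $\mu\ge0$ satisfying
$$\sum_a\mu(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{x\in\mathcal X}P(s\mid x)\mu(x). \tag{1}$$
Let $\operatorname{RL}(r)=\max_{\mu\in\mathcal K}\langle r,\mu\rangle$, and let $M(r)$ be the set of maximizers.

**Regularization and the Q-learning Loss.** Fix $q>1$, $\epsilon>0$ and a reward $r$. Let $\Omega(\mu)=\|\mu\|_q^q$ on $\mathbb R^{\mathcal X}$, with conjugate $\Omega^\star$. The robust value of $\mu$ is
$$R(\mu)=\langle r,\mu\rangle-\epsilon\Omega(\mu)=\min_{r'}\Big(\langle r',\mu\rangle+\epsilon\Omega^\star\Big(\frac{r-r'}{\epsilon}\Big)\Big).$$
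Its unique maximizer on $\mathcal K$ is $\mu^*$. With $V_Q(s)=\max_aQ(s,a)$ and $\mathcal T_rQ=r+\gamma PV_Q$, the Q-learning loss is
$$\mathcal L(Q)=\epsilon\Omega^\star\Big(\frac{\mathcal T_rQ-Q}{\epsilon}\Big)+(1-\gamma)\langle\mu_0,V_Q\rangle .$$
For $q=2$ the first term is the squared Bellman error $\|\mathcal T_rQ-Q\|_2^2/(4\epsilon)$.

**Random Spanning Forests.** Let $W$ be a Markov kernel on a finite set $\mathcal V\cup\mathcal X$. Suppose that the points of $\mathcal X$ are absorbing and that $\mathcal X$ can be reached from every vertex. A *forest* is a map $T:\mathcal V\to\mathcal V\cup\mathcal X$ without cycles. Iterating $T$ from $v$ leads to a root $\ell_T(v)\in\mathcal X$, and we set $\ell_T(x)=x$ on $\mathcal X$. The *forest law* of $W$ gives $T$ probability proportional to $\prod_vW(v,T(v))$. We use two classical facts, neither of which needs reversibility.

- *Matrix-tree theorem* (Chaiken, 1982). The weights of all forests sum to $\det(I-W|_{\mathcal V})$.
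- *Wilson's theorem* (Wilson, 1996; Lyons and Peres, 2016, Section 4.1). Declare $\mathcal X$ finished and list the vertices in any order. From the first unfinished vertex, run $W$ until it hits the finished set, erase loops chronologically, and declare the resulting path finished. Repeating this produces a sample from the forest law.

For a distribution $\alpha$ on $\mathcal V\cup\mathcal X$, the *root measure* is $Y_T=\sum_v\alpha(v)\delta_{\ell_T(v)}$. By Wilson's theorem, $\mathbb EY_T$ is the absorption law of the chain started from $\alpha$.

## 3 Related Work

The link between regularization and reward robustness was developed further by Eysenbach and Levine (2022), Derman et al. (2021) and Brekelmans et al. (2022). Gadot et al. (2024) treat norm balls of rewards, and Ashlag et al. (2025) treat state entropy. Brekelmans et al. point out that the adversarial reward makes the agent indifferent between actions. Zahavy et al. (2021) show that convex objectives may have no deterministic optimum. These works show why randomization is needed. We know of no earlier bound, independent of the number of states, on how much it gains for the Q-learning objective.

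Feinberg and Piunovskiy (2019) prove that deterministic policies match randomized ones on finitely many rewards in atomless MDPs. Corollary 1 is a quantitative counterpart for finite MDPs. Feinberg and Rothblum (2012) decompose a visitation distribution into those of deterministic policies. We use a particular decomposition whose components can be controlled.

The closest quantitative results concern confluent flows, which correspond to undiscounted deterministic transitions and the maximum norm. Chen et al. (2006) analyze independent rounding on acyclic flows. Chen et al. (2007) obtain an almost tight congestion factor $1+\ln k$ for $k$ sinks. Our upper bounds allow stochastic transitions and cycles, where Theorem 3 shows that independent rounding fails. Proposition 1 borrows from this literature the idea of forcing a path to collect mass.

Forests of chains with killing are studied by Avena and Gaudillière (2018), and Pilavcı et al. (2021) use them as unbiased estimators of resolvents. Pemantle and Peres (2014) prove concentration for Lipschitz functions of undirected spanning trees, using negative dependence. Theorem 4 concerns directed forests, and a statistic that one edge can change by a constant.

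## 4 Reward Robust Greedy Policies

We begin by identifying the Q-function whose greedy policies we study.

**Lemma 1.** *The loss $\mathcal L$ has a unique minimizer $Q^*$, and $\mathcal L(Q^*)=R(\mu^*)$. It is the optimal Q-function of the adversarial reward $r^*=r-\epsilon\nabla\Omega(\mu^*)$. Every pair in the support of $\mu^*$ is greedy for $Q^*$.*

This is essentially Theorems 2 and 4 of Husain et al. (2021), with the factor $1-\gamma$ that the normalization (1) requires. Their Theorem 4 assumes that $\Omega^\star$ is increasing, which the squared loss is not, so we include a proof.

We measure losses in units of $\epsilon\Omega(\mu^*)$, the difference between the nominal and robust values of the optimum.

**Definition 1.** The *price of greediness* is
$$\Gamma_q(A,\gamma)=\sup\ \min_{\sigma\text{ greedy for }Q^*}\frac{R(\mu^*)-R(\mu_\sigma)}{\epsilon\Omega(\mu^*)}.$$
Here $\sigma$ is deterministic. The supremum is over all finite MDPs with $A$ actions and discount $\gamma$, all $r$ and all $\epsilon>0$.

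**Theorem 1.** *For $1<q\le2$,*
$$(1-o(1))\,(A^{q-1}-1)H^q\ \le\ \Gamma_q(A,\gamma)\ \le\ A^{q-1}H^q-1,$$
*where $o(1)\to0$ as $\gamma\to1$ with $q$ fixed, uniformly in $A$. The lower bound holds even if all deterministic policies are allowed.*

The upper bound rests on the following way of breaking ties.

**Definition 2.** The *forest rounding* of $\pi$ is the random deterministic policy with law
$$\Pr(\sigma)=\frac{\det(I-\gamma P_\sigma)}{\det(I-\gamma P_\pi)}\prod_s\pi(\sigma(s)\mid s).$$

To sample it, run Wilson's algorithm on the stopped walk of $\pi$ and keep the last action played at each state. This takes at most $|\mathcal S|$ rollouts, and so at most $|\mathcal S|H$ simulator calls in expectation.

**Theorem 2.** *The forest rounding $\sigma$ of any policy $\pi$ satisfies $\mathbb E\mu_\sigma=\mu_\pi$. For $1<q\le2$ it also satisfies*
$$\mathbb E\|\mu_\sigma\|_q^q\ \le\ H^q\|d_\pi\|_q^q\ \le\ A^{q-1}H^q\|\mu_\pi\|_q^q .$$

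*Proof (Sketch).* The distribution $\mu_\sigma$ is the conditional expectation of a root measure given $\sigma$. By Jensen's inequality it suffices to bound the norm of that measure. For $q=2$ the expected squared norm is the probability that two initial states share a root. This is at most the probability that two independent stopped walks visit a common state. ∎

Theorem 2 also covers adversaries with a hard budget. If the reward may move in a Euclidean ball of radius $\rho$, the worst-case return is $\langle r,\mu\rangle-\rho\|\mu\|_2$. So whatever a policy guarantees at radius $\rho$, some deterministic policy guarantees at radius $\rho/(\sqrt A\,H)$.

**Tie-breaking in Q-learning.** Forest rounding uses the dynamics, and it is natural to ask whether the solution of the duality would suffice. A *tie-breaking rule* is given $\mathcal S,\mathcal A,\gamma,\mu_0,r,\epsilon$ and the exact $Q^*$, $r^*$ and $\mu^*$. It may use randomness and adaptive simulator calls, each of which samples $P(\cdot\mid s,a)$ at a pair of its choice. It returns a deterministic policy.

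**Theorem 3.** *Let $q=2$, $\gamma\ge26/27$, $K=\lfloor\gamma/(1-\gamma)\rfloor$ and $m\ge1$. There are arbitrarily large state spaces $\mathcal S$ with the following property. For every rule making at most $m$ calls, some two-action instance on $\mathcal S$ has $r\in[0,1]^{\mathcal X}$, $\epsilon\Omega(\mu^*)\le1/2$ and*
$$R(\mu^*)-\mathbb ER(\mu_\sigma)\ \ge\ \frac14\Big(\frac{|\mathcal S|}{11m}\Big)^{1-\log25/\log K}.$$

On the same instances forest rounding loses at most $H^2$ in expectation. For fixed $\gamma\ge26/27$, its number of simulator calls is therefore of optimal order. The theorem applies in particular to drawing each action independently from the robust policy. Its exponent tends to $1$ as $\gamma\to1$. No larger exponent is possible, since every greedy policy loses $\epsilon\|\mu_\sigma-\mu^*\|_2^2\le2A|\mathcal S|\,\epsilon\Omega(\mu^*)$.

**General Adversaries and Imitation Learning.** To handle adversaries that are not described by a norm, we prove a concentration inequality for forests.

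**Theorem 4.** *Let $T$ have the forest law of $W$. Let $f(v)$ be the expected number of visits to $v$ by the chain started from $\alpha$. For every $g:\mathcal X\to[0,1]$ and $\lambda\in\mathbb R$,*
$$\mathbb E\exp\big(\lambda\langle g,Y_T-\mathbb EY_T\rangle\big)\le\exp\Big(\frac{\lambda^2}{4}\sum_{v\in\mathcal V}f(v)^2\Big).$$

*Proof (Sketch).* Reveal the forest one path at a time. Each path absorbs later walks and so lowers $\sum_vf(v)^2$. This decrease pays for the fluctuation that the path causes. ∎

Let $F$ be the set of states at which $\pi$ randomizes, and put $\kappa=H^2\sum_{s\in F}d_\pi(s)^2$.

**Corollary 1.** *For any rewards $r_1,\dots,r_N\in[0,1]^{\mathcal X}$, forest rounding satisfies*
$$\mathbb E\max_i\langle r_i,\mu_\pi-\mu_\sigma\rangle\le\sqrt{\kappa\log N}.$$
*There are instances with $\kappa\log N$ arbitrarily small and $N$ arbitrarily large on which this maximum is at least $\frac\gamma6\sqrt{\kappa\log N}$ for every deterministic $\sigma$.*

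Since $\kappa\le AH^2\|\mu_\pi\|_2^2$, the regularizer behind Q-learning controls the cost of determinism against every such adversary. In imitation learning, take $\pi$ to be the expert. If a class of $[0,1]$-valued discriminators has a sup-norm $\delta$-cover of size $N$, then some deterministic policy has discriminator loss at most $2\delta+\sqrt{\kappa\log N}$.

**Higher Orders.** The restriction $q\le2$ in Theorem 2 is necessary.

**Proposition 1.**

*(a) For every $q>2$ there are an MDP and a policy $\pi$ with $\|d_\sigma\|_q>H\|d_\pi\|_q$ for all deterministic $\sigma$.*

*(b) For all $H\ge2$ and $2\le q\le\infty$ there are a two-action MDP and a policy $\pi$ with $\|d_\sigma\|_q\ge\frac1{900}H\min(q,H)\,\|d_\pi\|_q$ for all deterministic $\sigma$.*

An $\ell_1$ budget on the rewards corresponds to $q=\infty$. Against such an adversary the tolerable radius can therefore shrink by a factor of order $H^2$.

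## 5 Examples

We illustrate the results with four computations. Let $\operatorname{Tree}(A,L)$ be the MDP on the complete $A$-ary tree of depth $L$, in which each action leads to its own child and the leaves are absorbing. Unless stated otherwise it starts at the root and $\pi$ is uniform.

*The role of the determinant.* Suppose that one action stays at the initial state $s$ and the other leaves for good, with $\gamma=0.99$. The uniform policy has $d_\pi(s)=2/101$. Choosing the action by a fair coin gives $\mathbb Ed_\sigma(s)=0.505$. Forest rounding chooses to stay with probability $1/101$, which restores the correct mean.

*The squared loss.* On $\operatorname{Tree}(2,15)$ with $\gamma=0.99$, we have $\|\mu_\pi\|_2^2<1.1\cdot10^{-4}$. Every deterministic policy has $\|\mu_\sigma\|_2^2\ge\gamma^{30}>0.73$. The ratio exceeds $6{,}600$, against an upper bound of $20{,}000$.

*Entropic exploration.* Theorem 2 gives a deterministic policy that loses at most $\log A+2\log H$ nats of Rényi entropy of order two. Shannon entropy behaves differently. On $\operatorname{Tree}(A,L)$ all policies give the same law to the depth $t$. Given $t$, the measure $\mu_\pi$ is uniform on $A^{t+1}$ pairs and $\mu_\sigma$ is a point mass. So every deterministic policy loses $\sum_{t=0}^L\gamma^t\log A$ nats, which tends to $H\log A$.

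*Non-uniform buffers.* Weighting the squared loss by a buffer $\nu$ gives the regularizer $\sum_x\mu(x)^2/\nu(x)$. Take $\nu=\mu_\pi$ on $\operatorname{Tree}(A,L)$. The regularizer equals $1$ at $\mu_\pi$ and is at least $A(\gamma A)^L$ at every $\mu_\sigma$. When $\gamma A>1$, no bound independent of $|\mathcal S|$ holds for all buffers.

## 6 Conclusion

The interpretation of Q-learning as a robustification extends to greedy policies at a price of order $AH^2$, and this order cannot be improved. Achieving it requires information about the dynamics that the primal and dual solutions do not contain. Two questions remain open: the gap between $A-1$ and $A$ in Theorem 1, and whether Proposition 1(b) gives the correct order for $q>2$.

## References

Ashlag, Y., Koren, U., Mutti, M., Derman, E., Bacon, P.-L., and Mannor, S. (2025). State entropy regularization for robust reinforcement learning. *NeurIPS*.

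Avena, L. and Gaudillière, A. (2018). Two applications of random spanning forests. *J. Theoret. Probab.*, 31.

Brekelmans, R., Genewein, T., Grau-Moya, J., Delétang, G., Kunesch, M., Legg, S., and Ortega, P. (2022). Your policy regularizer is secretly an adversary. *TMLR*.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 3.

Chen, J., Kleinberg, R., Lovász, L., Rajaraman, R., Sundaram, R., and Vetta, A. (2007). (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM*, 54.

Chen, J., Rajaraman, R., and Sundaram, R. (2006). Meet and merge: approximation algorithms for confluent flows. *J. Comput. System Sci.*, 72.

Derman, E., Geist, M., and Mannor, S. (2021). Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*.

Eysenbach, B. and Levine, S. (2022). Maximum entropy RL (provably) solves some robust RL problems. *ICLR*.

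Feinberg, E. and Piunovskiy, A. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 57.

Feinberg, E. and Rothblum, U. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*, 37.

Gadot, U., Derman, E., Kumar, N., Elfatihi, M., Levy, K., and Mannor, S. (2024). Solving non-rectangular reward-robust MDPs via frequency regularization. *AAAI*.

Husain, H., Ciosek, K., and Tomioka, R. (2021). Regularized policies are reward robust. *AISTATS*. arXiv:2101.07012.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23.

Pilavcı, Y., Amblard, P.-O., Barthelmé, S., and Tremblay, N. (2021). Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Trans. Signal Inf. Process. Netw.*, 7.

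Wilson, D. (1996). Generating random spanning trees more quickly than the cover time. *STOC*.

Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. (2021). Reward is enough for convex MDPs. *NeurIPS*.

## 7 Proofs of Main Results

We start with two technical lemmas. For the first, fix $\pi$ and a set $\mathcal V$ with $F\subseteq\mathcal V\subseteq\mathcal S$. Let $W_\pi$ be the kernel of the stopped walk observed only on $\mathcal V\cup\mathcal X$, and let $\alpha$ be the law of its first point in that set.

**Lemma 2.** *The forest rounding $\sigma$ of $\pi$ can be coupled with a forest $T$, drawn from the forest law of $W_\pi$, so that $\mu_\sigma=\mathbb E[Y_T\mid\sigma]$. Moreover $\mathbb EY_T=\mu_\pi$.*

*Proof.* For $v\in\mathcal V$, let $W_a(v,\cdot)$ be the law of the next observed point after action $a$ is played at $v$. Consider deterministic policies that agree with $\pi$ outside $\mathcal V$. Give the pair $(\sigma,T)$ probability proportional to
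$$\prod_{v\in\mathcal V}\pi(\sigma(v)\mid v)\,W_{\sigma(v)}(v,T(v)). \tag{2}$$
Summing over $\sigma$ shows that $T$ has the forest law of $W_\pi$, so $\mathbb EY_T=\mu_\pi$. Given $\sigma$, the forest has the forest law of $W_\sigma$. Since $\alpha$ is the same for $\sigma$ and $\pi$, we get $\mathbb E[Y_T\mid\sigma]=\mu_\sigma$.

By the matrix-tree theorem,
$$\Pr(\sigma)=\frac{\det(I-W_\sigma|_{\mathcal V})}{\det(I-W_\pi|_{\mathcal V})}\prod_{v\in\mathcal V}\pi(\sigma(v)\mid v).$$
The matrix $I-W_\sigma|_{\mathcal V}$ is the Schur complement in $I-\gamma P_\sigma$ of the block indexed by $\mathcal S\setminus\mathcal V$. The same holds for $\pi$, with the same block. Hence this is the law in Definition 2. ∎

For $\mathcal V=\mathcal S$, formula (2) also justifies the sampler of Section 4. Given all points visited in Wilson's algorithm, the actions played are independent. The action on a step from $v$ to $u$ has law proportional to $\pi(a\mid v)W_a(v,u)$, and the last step out of $v$ goes to $T(v)$.

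**Lemma 3.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{n+1}$ be a filtration on a finite probability space. Let $c\in[0,1]$ be $\mathcal F_{n+1}$-measurable, and let $a_k\ge0$ be $\mathcal F_k$-measurable for $k\le n$. Put $c_k=\mathbb E[c\mid\mathcal F_k]$ and $b_k=\mathbb E[\sum_{j=k}^na_j\mid\mathcal F_k]$. Then*
$$\mathbb E\exp\Big(\sum_{k=1}^na_k(c-c_k)-\frac14\sum_{k=1}^na_kb_k\Big)\le1 .$$

*Proof.* Put $y_k=c_k+b_k/4$, $\theta_k=\sum_{j<k}a_j$ and
$$Z_k=\exp\Big(-\sum_{j<k}a_jy_j\Big)\big(1+(e^{\theta_k}-1)y_k\big).$$
Then $Z_1=1$ and $y_{n+1}=c$. Since $e^{\theta c}\le1+(e^\theta-1)c$, the exponential in the lemma is at most $Z_{n+1}$. It remains to show that $Z_k$ is a supermartingale.

We have $\mathbb E[y_{k+1}\mid\mathcal F_k]=y_k-a_k/4$. So it suffices to prove $\varphi(a_k)\le\varphi(0)$, where
$$\varphi(t)=e^{-ty_k}\big(1+(e^{\theta_k+t}-1)(y_k-t/4)\big).$$
For $0\le t\le a_k$, write $u=e^{\theta_k+t}-1\ge0$ and $y=y_k-t/4$. As $a_k\le b_k$, we have $0\le y\le y_k$. Therefore
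$$e^{ty_k}\varphi'(t)=-y_k(1+uy)+(1+u)y-\frac u4\ \le\ -y(1+uy)+(1+u)y-\frac u4=-u\Big(y-\frac12\Big)^2\le0.$$
∎

### 7.1 Proof of Lemma 1

Put $r_Q=Q-\gamma PV_Q$, so that $\mathcal T_rQ-Q=r-r_Q$. The equation $r_Q=r'$ says that $Q$ is the fixed point of the contraction $\mathcal T_{r'}$. Hence $Q\mapsto r_Q$ is a bijection. For $\mu\in\mathcal K$, equation (1) gives
$$\langle r_Q,\mu\rangle=(1-\gamma)\langle\mu_0,V_Q\rangle-\sum_{s,a}\mu(s,a)\big(V_Q(s)-Q(s,a)\big).$$
Thus $\operatorname{RL}(r_Q)=(1-\gamma)\langle\mu_0,V_Q\rangle$, and $M(r_Q)$ consists of the $\mu\in\mathcal K$ supported on greedy pairs. By the Fenchel–Young inequality,
$$\mathcal L(Q)=\operatorname{RL}(r_Q)+\epsilon\Omega^\star\Big(\frac{r-r_Q}\epsilon\Big)\ge\langle r_Q,\mu^*\rangle+\langle r-r_Q,\mu^*\rangle-\epsilon\Omega(\mu^*)=R(\mu^*).$$
Equality holds exactly when $r_Q=r^*$ and $\mu^*\in M(r_Q)$. The condition $\mu^*\in M(r^*)$ is the first-order optimality condition for $\mu^*$, so it holds. All claims follow. ∎

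### 7.2 Proof of Theorem 2

Apply Lemma 2 with $\mathcal V=\mathcal S$ and $\alpha=\mu_0$. It gives $\mathbb E\mu_\sigma=\mu_\pi$, and Jensen's inequality gives
$$\mathbb E\|\mu_\sigma\|_q^q\le\mathbb E\|Y_T\|_q^q=\sum_s\mu_0(s)\,\mathbb E\big[Y_T(\ell_T(s))^{q-1}\big].$$
Let $p(v)\le Hd_\pi(v)$ be the probability that the stopped walk visits $v$. Let $\eta_s$ be the set of states on the path of $T$ from $s$.

A root $(v,a)$ can be entered only from $v$. So a state shares the root of $s$ exactly when its path meets $\eta_s$. Running Wilson's algorithm first from $s$ and then from that state, we obtain
$$\mathbb E\big[Y_T(\ell_T(s))\mid\eta_s\big]=\Pr(\text{an independent stopped walk from }\mu_0\text{ visits }\eta_s)\le\sum_{v\in\eta_s}p(v).$$
The function $t\mapsto t^{q-1}$ is increasing, concave and subadditive. Hence
$$\mathbb E\|Y_T\|_q^q\le\sum_vp(v)^{q-1}\sum_s\mu_0(s)\Pr(v\in\eta_s)\le\sum_vp(v)^q\le H^q\|d_\pi\|_q^q .$$
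The middle step holds because $\eta_s$ is distributed as the loop erasure of a stopped walk from $s$. Finally, Hölder's inequality gives $d_\pi(s)^q\le A^{q-1}\sum_a\mu_\pi(s,a)^q$. ∎

### 7.3 Proof of Theorem 1

*Upper bound.* Let $\pi$ be the policy induced by $\mu^*$, with a greedy action at each state of mass zero. By Lemma 1 its forest rounding is always greedy for $Q^*$. By Theorem 2,
$$R(\mu^*)-\mathbb ER(\mu_\sigma)=\epsilon\big(\mathbb E\Omega(\mu_\sigma)-\Omega(\mu^*)\big)\le(A^{q-1}H^q-1)\,\epsilon\Omega(\mu^*).$$

*Lower bound.* Put
$$B=A^{q-1},\qquad L=\lceil(q+1)\log H/\log B\rceil. \tag{3}$$
Let $\pi$ be uniform on $\operatorname{Tree}(A,L)$, and take $r=\epsilon\nabla\Omega(\mu_\pi)$. Then $\mu^*=\mu_\pi$, $r^*=0$ and $Q^*=0$, so every deterministic policy is greedy.

Each of the $A^{t+1}$ pairs at depth $t<L$ has mass at most $H^{-1}A^{-t-1}$. Each pair at a leaf has mass at most $A^{-L-1}$. Since $B^{-L}\le H^{-q-1}$,
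$$\|\mu^*\|_q^q\le\frac{H^{-q}}{B-1}+B^{-L-1}\le\frac{(1+1/H)H^{-q}}{B-1}.$$
A deterministic policy puts mass $\gamma^L$ on a single pair. Moreover $\gamma^L\ge1-L/H=1-o(1)$, uniformly in $A$. So $z=\|\mu_\sigma\|_q/\|\mu^*\|_q$ satisfies $z^q\ge(1-o(1))(B-1)H^q$.

By Hölder's inequality, $\langle r,\mu_\sigma\rangle\le qz\,\epsilon\Omega(\mu^*)$. Also $R(\mu^*)=(q-1)\epsilon\Omega(\mu^*)\ge0$. Therefore
$$R(\mu^*)-R(\mu_\sigma)\ge(z^q-qz)\,\epsilon\Omega(\mu^*).$$
As $z\to\infty$ uniformly in $A$, we have $z^q-qz=(1-o(1))z^q$. ∎

### 7.4 Proof of Theorem 3

*The instances.* Note that $K\ge26$. Fix $D\ge1$. Take levels $S_0,\dots,S_D$ of sizes $n_t=5mK^{D-t}$, and a further set $S_\bot$ of size $n_0$. Then $10mK^D\le|\mathcal S|\le11mK^D$. The initial law is uniform on $S_0$. The states of $S_D\cup S_\bot$ are absorbing under both actions.

At each $s\in S_t$ with $t<D$, a hidden bit names one of the two actions as *slow*. The slow action stays at $s$ with probability $1-1/K$, and otherwise moves to a uniform state of $S_{t+1}$. The other action moves to a uniform state of $S_\bot$.

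*The optimum.* Let $\pi$ be uniform. Then $\mu_\pi$ does not depend on the bits, and it is constant on each level and on $S_\bot$. A stopped walk entering $S_t$ reaches $S_{t+1}$ with probability
$$\frac{\gamma/(2K)}{1-\gamma(1-1/K)/2}\le\frac1K .$$
Hence $d_\pi(S_t)\le K^{-t}$, and $\mu_\pi(x)\le1/(2n_0)$ for all $x$.

Set $\epsilon=n_0$ and $r=2\epsilon\mu_\pi\in[0,1]^{\mathcal X}$. Then $R(\mu)=\epsilon\|\mu_\pi\|_2^2-\epsilon\|\mu-\mu_\pi\|_2^2$. It follows that $\mu^*=\mu_\pi$, $r^*=0$, $Q^*=0$ and $\epsilon\Omega(\mu^*)\le1/2$. The input of the rule is therefore independent of the bits.

*The loss.* Draw the bits independently and uniformly. We may assume that a call at $s$ reveals the bit of $s$, since the rule can then simulate the answer. Condition on the rule's randomness and on the revealed bits. This fixes $\sigma$, and the other bits remain independent and uniform.

Let $\phi_t$ be the fraction of $S_t$ consisting of unqueried states at which $\sigma$ plays the slow action. At least $4/5$ of each level is unqueried. So the $\phi_t$ are conditionally independent, with means at least $2/5$.

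From a state where $\sigma$ plays the slow action, its stopped walk reaches the next level with probability
$$\frac{\gamma/K}{1-\gamma+\gamma/K}\ge\frac12 .$$
Each level is entered at a uniform state. Thus $d_\sigma(S_D)\ge\prod_{t<D}(\phi_t/2)$, and $\mathbb Ed_\sigma(S_D)\ge5^{-D}$.

The last level has $10m$ pairs. The Cauchy–Schwarz and Jensen inequalities give
$$\epsilon\,\mathbb E\|\mu_\sigma-\mu^*\|_2^2\ \ge\ \frac{5mK^D}{10m}\big(5^{-D}-K^{-D}\big)^2\ \ge\ \frac14\Big(\frac K{25}\Big)^D .$$
Some choice of the bits attains this bound. To conclude, use $(K/25)^D=(K^D)^{1-\log25/\log K}$ and $K^D\ge|\mathcal S|/(11m)$. ∎

### 7.5 Proof of Theorem 4

Replacing $g$ by $1-g$ if necessary, assume $\lambda\ge0$. For $B\supseteq\mathcal X$, let $f_B(u)$ be the expected number of visits to $u$ strictly before the chain started from $\alpha$ hits $B$. Put $\Psi(B)=\sum_uf_B(u)^2$.

We reveal $T$ in phases. At the start of a phase there is a finished set $D\supseteq\mathcal X$, closed under $T$, on which $T$ is known. Call $g(\ell_T(u))$ the *value* of $u\in D$. The rest of $T$ has the forest law with absorbing set $D$. By Wilson's theorem, the conditional expectation $G(D)$ of $\langle g,Y_T\rangle$ is the expected value of the first point of $D$ hit by an independent walk from $\alpha$.

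Let $v_1$ be the first vertex outside $D$ in a fixed order. Reveal $v_{k+1}=T(v_k)$ until $v_{J+1}\in D$, and let $c$ be the value of $v_{J+1}$. Put $B_k=D\cup\{v_1,\dots,v_k\}$, with $B_0=D$. Let $\mathcal F_k$ be the information available once $v_k$ is known, constant for $k\ge J+1$. Put $c_k=\mathbb E[c\mid\mathcal F_k]$.

*Step 1: the rest of the path.* Condition on $\mathcal F_k$, with $k\le J$. The forest then has the forest law of the kernel in which $v_i$ moves deterministically to $v_{i+1}$ for $i<k$.

A walk of this kernel from $v_k$ makes independent attempts. Each attempt runs $W$ from $v_k$ until it next enters $B_k$. It *succeeds* if it ends in $D$. Otherwise the walk is led back to $v_k$, and the attempt is erased as a loop. By Wilson's theorem, $(v_k,\dots,v_{J+1})$ is distributed as the loop erasure of a successful attempt. In particular, the endpoint of a successful attempt has mean value $c_k$.

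Let $e_k>0$ be the probability that a $W$-walk from $v_k$ reaches $D$ before $\{v_1,\dots,v_{k-1}\}$. Conditioned on this event, the part of that walk after its last visit to $v_k$ is also distributed as a successful attempt.

*Step 2: the increment.* Consider an independent walk from $\alpha$, stopped at $D$. Let $h_k$ be the probability that it hits $v_k$ before $B_{k-1}$. Let $E_k$ be the event that it visits $v_k$ and none of $v_1,\dots,v_{k-1}$. Then $a_k:=\Pr(E_k)=h_ke_k$ is $\mathcal F_k$-measurable. Set $a_k=0$ for $k>J$.

The events $E_1,\dots,E_J$ partition the walks that meet the new path. On $E_k$, the first point of $B_J$ that the walk hits has value $c$. By Step 1, the first point of $D$ that it hits has mean value $c_k$. For all other walks these two points coincide. Therefore
$$G(B_J)-G(D)=\sum_ka_k(c-c_k). \tag{4}$$

*Step 3: the decrease of $\Psi$.* For $k\le J$, let $N_k(u)$ be the expected number of visits to $u$ by a $W$-walk from $v_k$ before it hits $B_{k-1}$. The strong Markov property gives
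$$h_kN_k=f_{B_{k-1}}-f_{B_k}.$$
Step 1 gives $\Pr(u\in\{v_k,\dots,v_J\}\mid\mathcal F_k)\le N_k(u)/e_k$. For $k\le j\le J$ we also have $a_j\le h_j\le f_{B_{k-1}}(v_j)$. So $b_k=\mathbb E[\sum_{j\ge k}a_j\mid\mathcal F_k]$ satisfies
$$a_kb_k\le\sum_uh_kN_k(u)f_{B_{k-1}}(u)=\sum_u\big(f_{B_{k-1}}(u)-f_{B_k}(u)\big)f_{B_{k-1}}(u)\le\Psi(B_{k-1})-\Psi(B_k). \tag{5}$$

*Step 4: conclusion.* Apply Lemma 3 to the variables $\lambda a_k$, conditionally on the earlier phases. With (4) and (5), it gives
$$\mathbb E\Big[e^{\lambda G(B_J)+\lambda^2\Psi(B_J)/4}\ \Big|\ \mathcal F_1\Big]\le e^{\lambda G(D)+\lambda^2\Psi(D)/4}.$$
Initially $G=\langle g,\mathbb EY_T\rangle$ and $\Psi=\sum_vf(v)^2$. After at most $|\mathcal V|$ phases, $G=\langle g,Y_T\rangle$ and $\Psi=0$. Iterating the inequality proves the theorem. ∎

### 7.6 Proof of Corollary 1

*Upper bound.* Apply Lemma 2 with $\mathcal V=F$, so that $f(v)=Hd_\pi(v)$. Jensen's inequality and Theorem 4 give $\mathbb Ee^{\lambda\langle r_i,\mu_\pi-\mu_\sigma\rangle}\le e^{\lambda^2\kappa/4}$. Hence the expected maximum is at most $\lambda^{-1}\log N+\lambda\kappa/4$ for every $\lambda>0$. The infimum over $\lambda$ is $\sqrt{\kappa\log N}$.

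*Lower bound.* We use a standard discrepancy argument. Take integers $b,k\ge1$ with $n=kb\le2^k$. Start uniformly on $n$ states. From state $j$, two actions lead to absorbing states $(j,+1)$ and $(j,-1)$. Let $\pi$ be uniform at the initial states and deterministic elsewhere, so that $\kappa=1/n$.

For $u\in\{\pm1\}^n$, let $r_u$ equal $(1-u_jz)/2$ at the state $(j,z)$ and zero at the initial states. A deterministic policy chooses a sign vector $z\in\{\pm1\}^n$, and
$$\langle r_u,\mu_\pi-\mu_\sigma\rangle=\frac{\gamma\langle u,z\rangle}{2n}.$$

A sum of $b$ random signs has second moment $b$ and fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{b/2}$ with probability at least $1/24$. Splitting the coordinates into $k$ blocks, a uniform $u$ satisfies $\langle u,z\rangle\ge k\sqrt{b/2}$ with probability at least $24^{-k}$.

Draw $N=n\,24^k$ vectors independently. The probability that some $z$ has no such $u$ among them is at most $2^ne^{-n}<1$. For a suitable draw, every deterministic policy therefore loses at least $\gamma\sqrt{k/(8n)}$. Since $\log N\le k\log48<4k$, this is at least $\frac\gamma6\sqrt{\kappa\log N}$. Finally $\kappa\log N<4/b$, and both $b$ and $k$ may be taken arbitrarily large. ∎

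### 7.7 Proof of Proposition 1

We use trees with the uniform policy and change the initial law. We leave that law unnormalized, which does not affect ratios. Let $w_t$ be the mass of stopped walks that visit a given node of depth $t$. Then $d_\pi=w_t/H$ at an internal node, and $d_\pi=w_L$ at a leaf.

(a) Take $\operatorname{Tree}(A,L)$ with $B$ and $L$ as in (3). Put mass $1$ on the root and $1/A$ on each of its children. Then $w_0=1$ and $w_t\le2A^{-t}$, so
$$H^q\|d_\pi\|_q^q\le1+\frac{2^q}{B-1}+\frac{2^q}{H}.$$
A deterministic policy sends the mass of the root and of one child to the same leaf. Hence $\|d_\sigma\|_q^q\ge\gamma^{qL}(1+q/A)$. As $q>2$, we can fix $A$ with $q/A>2^q/(A^{q-1}-1)$. Letting $\gamma\to1$ proves the claim.

(b) Let $D=\lfloor\min(q,H)\rfloor$, $E=\lceil2\log_2H\rceil$ and $L=D+E\le3H$. In $\operatorname{Tree}(2,L)$, put mass $1$ on every node of depth less than $D$. Then $w_t\le2$ for $t<D$, and $w_{D-1+j}\le2^{1-j}$ for $j\ge1$.

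With the convention $1/\infty=0$, the $q$-norm of $d_\pi$ on the internal nodes is at most
$$\frac2H\Big(2^D+2^{D-1}\sum_{j\ge1}2^{-j(q-1)}\Big)^{1/q}\le\frac5H .$$
On the leaves it is at most $2^{(D+E)/q}2^{-E}\le2/H$. So $\|d_\pi\|_q\le7/H$.

Under a deterministic policy, the path from the root passes through $D$ unit masses, and all of them are sent to the same leaf. Since $\gamma^H\ge1/4$ for $H\ge2$, that leaf has mass at least $D\gamma^L\ge\min(q,H)/128$. The ratio is at least $H\min(q,H)/896$. ∎
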